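# Moving Every Confidential Value While Keeping Linear Queries Exact: A Two-Sided Plank Theorem

Claude

*Autonomous unpublished manuscript*

A hybrid protection scheme answers some queries exactly and all others from perturbed data. The perturbation must preserve the exact answers, move every confidential value by at least its protection level, and distort the database as little as possible. We study these requirements for real-valued data and arbitrary linear queries.

Suppose that the projection onto the space of consistent perturbations has diagonal at least $\eta>0$ at the confidential entries. We prove that some consistent perturbation moves every confidential value by at least one protection level and no value by more than $2^{O(1/\eta)}$ levels, whatever the number of records and queries. This is an existence result.

We also give a randomized algorithm that returns an unbiased perturbation with standard deviations at most $3\kappa$, where $\kappa\le\eta^{-2}$ is the value of a convex program. The linear dependence on $\kappa$ is optimal in the worst case. When the intervals to be avoided may have arbitrary centers, $\kappa$ determines the least root mean square distortion of every safe query set, up to a fixed power. When they are centered at the true values, the least maximum distortion is $\mathcal{NP}$-hard to approximate within $n^{1-\delta}$ for $n$ records and any fixed $\delta\in(0,1)$.

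*Subject classifications:* statistical databases; data perturbation; query restriction; controlled tabular adjustment; plank theorems; discrepancy.

## 1. Introduction

A database manager (DBM) who publishes some totals exactly, and answers all other queries from perturbed data, has three obligations. The perturbation must leave the totals unchanged. It must carry each confidential value out of a protection interval. Finally, it must not carry any value very far. The second obligation is not convex, since a value may leave its interval on either side, and the exact answers couple these choices.

Nunez et al. (2007) proposed a scheme of this kind. They select a safe set of queries, generate noise consistent with the answers, and draw again until every value has moved far enough (their Section 4.4). At a fixed noise level, the acceptance probability is exponentially small in the number of records, even for independent noise and no exact queries. The same obligations define controlled tabular adjustment (Dandekar and Cox 2002, Castro 2006), whose standard formulation has a binary variable for each sensitive cell. Noise infusion (Evans et al. 1998) also bounds each change from below and above, but does not preserve totals. We ask when all three obligations can be met with a distortion that does not grow with the database.

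Each of the two bounds has its own theory. Lower bounds are the subject of plank theorems (Bang 1951, Ball 1991). Bang's lemma moves all $n$ values, but its bound on the largest change grows like $\sqrt n$. Upper bounds are the subject of discrepancy theory (Spencer 1985), where the Komlós conjecture was recently proved by Guo et al. (2026); see also Karingula and Lovett (2026). Their theorem applies directly to our problem when the queries reveal very little about each record.

Results with bounds of both kinds are known under structural assumptions. For a two-way table with exact margins, the required perturbation is a nowhere-zero flow. Seymour's (1981) theorem then gives changes between one and five protection levels, and higher connectivity gives better ratios (Jafari 2026, Naserasr 2026). Nazarov (1998) constructs bounded functions with large coefficients in orthonormal systems whose $L^1$ norms are bounded below. Balister et al. (2020) obtain two-sided bounds for polynomials with coefficients $\pm1$. To our knowledge, no dimension-free two-sided bound was known for general subspaces under the assumption used here.

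### 1.1. Safety versus Distortion

Let $N:=\{1,\dots,n\}$ index the database $a\in\mathbb R^n$, and let $C\subseteq N$ be the nonempty set of confidential entries. We choose units so that each protection level equals one. The columns of a matrix $Q$ are the queries answered exactly. The consistent perturbations form the subspace
$$K:=\{x\in\mathbb R^n:Q^Tx=0\}.$$
Given centers $m\in\mathbb R^C$, we call $x$ *protective for $m$* if
$$x\in K\quad\text{and}\quad |x_i-m_i|\ge1\ \text{ for all } i\in C.$$
The basic case is $m=0$. Other centers arise when an existing perturbation is repaired (see Section 4).

A *witness* for $i\in C$ is a vector $u_i\in K$ whose $i$th coordinate $u_i(i)$ equals one. The queries are safe with respect to $i$, in the sense of Nunez et al. (2007), exactly when a witness exists. We assume that every $i\in C$ has one.

Safety alone does not limit distortion. For example, take $n=3p+1$ records and the SUM queries
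$$a_t+b_t,\qquad a_t+c_t,\qquad b_t+c_t+a_{t+1}\qquad(0\le t<p).$$
They are safe, yet every consistent perturbation moves $a_p$ by $2^p$ times as much as $a_0$.

We therefore use two measures of safety. Let $P$ be the orthogonal projection onto $K$. The *margin* is
$$\eta:=\min_{i\in C}P_{ii}.$$
If the entries of $a$ are uncorrelated with equal variances, then $P_{ii}$ is the fraction of the variance of $a_i$ left unexplained by linear prediction from the exact answers. Safety means $\eta>0$. The shortest witness for $i$ is
$$u_i=Pe_i/P_{ii},\qquad \|u_i\|_2^2=1/P_{ii}. \tag{1}$$

The *congestion* is the value of the convex program
$$\text{(CON)}\qquad \kappa:=\min\Big\{\max_{j\in N}\sum_{i\in C}u_i(j)^2\ :\ u_i\text{ is a witness for each }i\in C\Big\}.$$
Since $\sum_iP_{ij}^2=P_{jj}$, the witnesses (1) show that $1\le\kappa\le\eta^{-2}$. If $C=N$ and $P$ has constant diagonal, they give $\kappa\le1/\eta$. Averaging over $j$ shows that equality holds in this case.

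### 1.2. An Overview

Section 2 contains the main theorem, which bounds every change in terms of the margin alone. Section 3 gives an algorithm whose cost and distortion are governed by the congestion. Section 4 applies it to run time queries. Section 5 shows that congestion is an obstruction for every method and describes the limits of the bounds. The proofs are collected in the Appendix.

## 2. Design Stage: Bounded Perturbation

**THEOREM 1.** *There is an absolute constant $c_0$ with the following property. For every set of linear queries with margin $\eta>0$ and every $m\in\mathbb R^C$, some $x\in K$ satisfies*
$$|x_i-m_i|\ge1\quad(i\in C),\qquad |x_j|\le2^{c_0/\eta}\quad(j\in N).$$

No assumption is made on the number of queries, their sizes, their coefficients, or their overlaps. For $m=0$, a fair choice between $x$ and $-x$ makes the perturbation unbiased.

The proof divides $C$ into $O(1/\eta)$ classes and protects them one at a time, on geometrically decreasing scales. Within a class, each endangered value is pushed up or down. The directions are chosen by vector balancing, so that the side effects are small on every coordinate at once. Classes with nearby scales are arranged to interact weakly, which prevents later stages from undoing earlier ones.

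The partition adapts a local minimization argument of Lovász (1966). The use of discrepancy to push a function away from zero appears in Balister et al. (2020). The balancing tool is the theorem of Guo et al. (2026), and the Appendix includes a proof of it following Karingula and Lovett (2026).

Theorem 1 has a purely geometric consequence.

**COROLLARY 1.** *For any $k$ orthonormal bases of $\mathbb R^d$, there is a vector $y$ such that every vector $b$ of every basis satisfies*
$$2^{-c_0k}\le|b^Ty|\le1.$$

Thus a fixed number of coordinate systems always share a vector whose coordinates all have comparable size, in every dimension.

## 3. Design Stage: Unbiased Perturbation

The constant in Theorem 1 is very large, and its proof does not provide an efficient method. For computation we use a different construction. As in the algorithm of Moser and Tardos (2010), it repairs one violated condition at a time.

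**ALGORITHM 1.** Given witnesses $u_i$ and centers $m$, the algorithm computes a protective vector.

*Initialization step:* Set $x=0$.

*Iteration step:*

1. Pick $i\in C$ with $|x_i-m_i|<1$, and set $d=x_i-m_i$.
2. Set $\xi=2-d$ with probability $(2+d)/4$, and $\xi=-2-d$ otherwise.
3. Replace $x$ by $x+\xi u_i$.

*Stopping rule:* Stop when no such $i$ exists, and return $X=x$.

Each iteration has mean zero, preserves the exact answers, and places $x_i$ at $m_i\pm2$. It may also return other values to their intervals, so termination requires proof. For $q\in\mathbb R^n$, let
$$b(q):=\Big(\sum_{i\in C}(q^Tu_i)^2\Big)^{1/2}.$$

**THEOREM 2.** *Suppose that the witnesses satisfy $\sum_{i\in C}u_i(j)^2\le\kappa$ for all $j\in N$. For every $m$, Algorithm 1 stops after at most $3\kappa|C|$ iterations in expectation. Its output is protective for $m$, and $E[X]=0$. For every $q\in\mathbb R^n$ and $t>0$,*
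$$E(q^TX)^2\le9\kappa\,b(q)^2,\qquad \Pr\{|q^TX|>16t\sqrt\kappa\,b(q)\}\le4e^{-t}. \tag{2}$$
*In particular, each $X_j$ has standard deviation at most $3\kappa$, and $\|X\|_\infty\le16\kappa\ln(8n)$ with probability at least $1/2$.*

The witnesses need not be optimal for CON, provided that $\kappa$ is read as their own congestion. Once they are known, each iteration takes $O(n)$ arithmetical operations.

To illustrate, take $C=N$, $m=0$, and the queries $a_1+a_4$ and $a_2+a_3+a_4$ from the example of Nunez et al. (2007). The margin is $2/5$. The witnesses (1) are
$$u_1=-u_4=(1,\tfrac12,\tfrac12,-1),\quad u_2=(\tfrac13,1,-\tfrac23,-\tfrac13),\quad u_3=(\tfrac13,-\tfrac23,1,-\tfrac13),$$
with congestion $20/9$. Table 1 shows one possible run.

**Table 1** A Run of Algorithm 1.

| Iteration | $i$ | $\xi$ | Probability | New $x$ |
|---|---|---|---|---|
| 1 | 2 | $2$ | $1/2$ | $(2/3,\ 2,\ -4/3,\ -2/3)$ |
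| 2 | 1 | $4/3$ | $2/3$ | $(2,\ 8/3,\ -2/3,\ -2)$ |
| 3 | 3 | $-4/3$ | $2/3$ | $(14/9,\ 32/9,\ -2,\ -14/9)$ |

## 4. Run Time Stage

A linear query $q$ arriving at run time is answered by $q^T(a+X)$. This answer is unbiased. With the witnesses (1) we have $b(q)\le\|Pq\|_2/\eta$, so (2) bounds its standard deviation by $3\eta^{-2}\|Pq\|_2$. Projected white noise of unit variance has standard deviation $\|Pq\|_2$ and guarantees no minimum change. Hence the guarantee for all confidential records together costs a factor of at most $3\eta^{-2}$, for every linear query.

The DBM may prefer to begin with a consistent perturbation $G$ of her own, such as projected Gaussian noise. She can then repair it by running Algorithm 1 with $m_i=-G_i$ and using $\Delta=G+X$. This gives $|\Delta_i|\ge1$ for all $i\in C$ and $E[\Delta\mid G]=G$.

The repair also retains the spread of $G$. If $G_j$ has density at most $\rho$, then $\Delta_j\in J$ requires either $|X_j|>16\kappa t$ or that $G_j$ lie within $16\kappa t$ of $J$. Therefore, for every interval $J$ and every $t>0$,
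$$\Pr\{\Delta_j\in J\}\le\rho\,(|J|+32\kappa t)+4e^{-t}.$$
This is a statement about the noise. We make no claim about the posterior distribution of a user with arbitrary prior knowledge.

## 5. Limits on Distortion

### 5.1. Congestion Is Necessary

Let $\sigma^*$ be the infimum of the numbers $\sigma$ with the following property: for every $m$, some random vector $X$ is protective for $m$ and satisfies $E[X_j^2]\le\sigma^2$ for all $j$. The vector need not be unbiased or efficiently computable.

**THEOREM 3.** *For every safe set of linear queries,*
$$\frac{\sigma^*}{3}\ \le\ \kappa\ \le\ 80\,(\sigma^*)^3\ln(1+40\sigma^*).$$

Thus a family of query sets admits bounded root mean square distortion for all centers if and only if its congestion is bounded. Whenever any method achieves this, Algorithm 1 does too.

The proof of the second inequality is a compression argument. A vector that avoids random intervals must carry information about their centers. When the congestion is large, a vector of small norm can be described too briefly to do so. The description uses the perceptron potential of Novikoff (1962).

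### 5.2. Worst-Case Query Sets

**PROPOSITION 1.** *Let $C=N$ and $m=0$.*

*(a) For each $n\ge2$ there is a set of linear queries with $\kappa=1/\eta=n/2$ for which every protective vector satisfies $(n^{-1}\sum_jx_j^2)^{1/2}\ge0.9\kappa$.*

*(b) For each $p\ge1$ there is a set of linear queries with $n=p+2^{p+1}$ and $\kappa\le3$ for which every protective vector satisfies $\|x\|_\infty\ge\sqrt p/2$.*

By (a), the standard deviation in Theorem 2 is optimal up to a constant factor, and the bound in Theorem 1 must grow at least like $1/\eta$. By (b), margin cannot be replaced by congestion in Theorem 1.

The use of all centers in Theorem 3 also matters. For the single choice $m=0$, the optimal maximum distortion has no efficiently computable estimate of this kind unless $\mathcal P=\mathcal{NP}$.

**PROPOSITION 2.** *Fix $\delta\in(0,1)$, and let $C=N$ and $m=0$. For linear queries with rational coefficients, it is $\mathcal{NP}$-hard to distinguish between the following cases:*

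*(i) some protective vector has $\|x\|_\infty\le7$;*

*(ii) no protective vector has $\|x\|_\infty\le7n^{1-\delta}$.*

Karnin et al. (2012) proved hardness within a constant factor for the related furthest hyperplane problem.

## 6. Conclusions and Further Work

If exact linear answers leave a fixed margin at each confidential record, then all these records can be moved by comparable amounts, however large the database is. For mean square distortion with arbitrary centers, a convex program determines what is possible up to a fixed power, and a simple algorithm achieves it within that power.

We have not determined the correct dependence on the margin in Theorem 1. It lies between order $1/\eta$ and $2^{O(1/\eta)}$, and the polynomial bound from Theorem 2 costs a factor of $\ln n$. The best exponent in Theorem 3 is also open. Nonlinear queries, categorical data, and sign constraints on the released values are not covered.

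## Appendix

### A. Proof of Results

We begin with the balancing theorem. Lemma 1 is not new. The case $\theta=0$ is the Komlós bound of Guo et al. (2026), proved here by the splitting argument of Karingula and Lovett (2026). The passage to general $\theta$ is due to Lovász et al. (1986).

**LEMMA 1.** *Let $w_1,\dots,w_l\in\mathbb R^n$ have Euclidean norm at most one, and let $\theta\in[-1,1]^l$. Some $s\in\{-1,1\}^l$ satisfies*
$$\Big\|\sum_i(s_i-\theta_i)w_i\Big\|_\infty\le18\pi<57.$$

**Proof of Lemma 1:** We first prove the following claim, in all dimensions at once. Let $\mu$ be a probability measure with compact support $S$ and mean $\bar\mu$. Suppose that translation by each of $6w_1,\dots,6w_l$ changes $\mu$ by at most $1/3$ in total variation. Then $\bar\mu+\sum_is_iw_i\in\operatorname{conv}S$ for some signs $s_i$.

We use induction on $l$, the case $l=0$ being clear. Put $w=w_l$, and let $\mu_\pm$ be the translates of $\mu$ by $\pm3w$. In one more dimension, define
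$$\nu:=\tfrac12\max(\mu_+,\mu_-)\otimes\delta_0+\tfrac12\min(\mu_+,\mu_-)\otimes\delta_1.$$
This is a probability measure with mean $(\bar\mu,h)$, where $1/3\le h\le1/2$. The map $(\alpha,\beta)\mapsto(\max(\alpha,\beta),\min(\alpha,\beta))$ does not increase $\ell_1$ distances. Hence translation by $(6w_i,0)$ changes $\nu$ by at most $1/3$.

By induction, $(z,h)\in\operatorname{conv}\operatorname{supp}\nu$ for some $z=\bar\mu+\sum_{i<l}s_iw_i$. Grouping the points at heights zero and one gives $z=(1-h)y_0+hy_1$. Here $y_0+\alpha w\in\operatorname{conv}S$ for some $|\alpha|\le3$, and $y_1+\beta w\in\operatorname{conv}S$ for all $|\beta|\le3$. Thus $z+\lambda w\in\operatorname{conv}S$ for all $\lambda$ in an interval with center $(1-h)\alpha\in[-2,2]$ and radius $3h\ge1$. That interval contains $1$ or $-1$, which proves the claim.

Now let $L=9\pi$, and let $\mu$ have density $g^2$, where
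$$g(x):=\prod_{j=1}^nL^{-1/2}\cos\frac{\pi x_j}{2L}$$
on $[-L,L]^n$ and $g=0$ elsewhere. The partial derivatives of $g$ are orthogonal in $L^2$, and each has norm $\pi/(2L)$. By the Cauchy–Schwarz inequality,
$$\tfrac12\int|g(x-v)^2-g(x)^2|\,dx\le\|g(\cdot-v)-g\|_{L^2}\le\frac{\pi\|v\|_2}{2L}.$$
For $v=6w_i$ this is at most $1/3$. By the claim, every subfamily of the $w_i$ has a signed sum in $[-L,L]^n$.

Finally, let $\theta$ have dyadic entries. For $k$ decreasing to $1$, add $\pm2^{-k}$ to the entries that are odd multiples of $2^{-k}$, using the signs just obtained for that subfamily. The entries stay in $[-1,1]$ and end in $\{-1,0,1\}$. Replace the zeros by signs in the same way. The total error is at most $L(1+\frac12+\frac14+\cdots)=18\pi$. General $\theta$ follows by continuity, since there are finitely many sign vectors. ■

**Proof of Theorem 1:** We use the witnesses (1) and put $r=\lceil180000/\eta\rceil$.

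*The partition.* Choose $\gamma:C\to\{1,\dots,r\}$ to minimize
$$\sum_{i,j\in C,\ i\ne j}4^{-|\gamma(i)-\gamma(j)|}P_{ij}^2.$$
Fix $i$. By minimality, the terms involving $i$ sum to no more than their average over the $r$ possible values of $\gamma(i)$. Since $\sum_{k\in\mathbb Z}4^{-|k|}=5/3$ and $\sum_jP_{ij}^2=P_{ii}$, division by $P_{ii}^2$ gives
$$\sum_{j\in C\setminus\{i\}}4^{-|\gamma(i)-\gamma(j)|}u_i(j)^2\le\frac{5}{3rP_{ii}}\le\frac1{108000}. \tag{3}$$

*The stages.* Put $x^0=0$ and $h_t=2\cdot4^{r-t}$ for $t=1,\dots,r$. At stage $t$, let
$$D_t:=\{i\in C:\gamma(i)=t,\ |x_i^{t-1}-m_i|<h_t\}.$$
For $i\in D_t$, set $\theta_i=(x_i^{t-1}-m_i)/h_t$ and define $w_i\in\mathbb R^n$ by
$$w_i(j):=\begin{cases}0,& j=i,\\ 228\cdot2^{\gamma(j)-t}\,u_i(j),& j\in C\setminus\{i\},\ \gamma(j)\le t,\\ \sqrt{\eta/2}\;u_i(j),&\text{otherwise.}\end{cases}$$
By (1) and (3), $\|w_i\|_2^2\le228^2/108000+1/2<1$. Take the signs $s_i$ given by Lemma 1, and set
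$$x^t:=x^{t-1}+h_t\sum_{i\in D_t}(s_i-\theta_i)u_i\in K.$$

*The side effects.* Let
$$f_j^t:=h_t\sum_{i\in D_t\setminus\{j\}}(s_i-\theta_i)u_i(j).$$
If $j\in C$ and $\gamma(j)\le t$, then Lemma 1 gives
$$|f_j^t|\le\frac{57}{228}\,2^{t-\gamma(j)}h_t=\frac14\,2^{\gamma(j)-t}h_{\gamma(j)}. \tag{4}$$
For every other $j$ it gives
$$|f_j^t|\le57\sqrt{2/\eta}\;h_t\le81h_t/\sqrt\eta. \tag{5}$$

*The two bounds.* Let $j\in C$ and $t=\gamma(j)$. If $j\in D_t$, then $x_j^t-f_j^t=m_j+s_jh_t$. Otherwise $x_j^t-f_j^t=x_j^{t-1}$. In both cases this number is at distance at least $h_t$ from $m_j$. After stage $t$, coordinate $j$ changes only through side effects. By (4),
$$|x_j^r-m_j|\ge h_t-\sum_{k=t}^r|f_j^k|\ge h_t/2\ge1.$$

For the upper bound, each coordinate receives at most one push of its own, of size at most $2h_1$. Its side effects of type (4) total at most $h_1/2$. Those of type (5) total at most $108h_1/\sqrt\eta$. Since $h_1=4^r/2$, we obtain
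$$\|x^r\|_\infty\le56\cdot4^r/\sqrt\eta\le2^{c_0/\eta}$$
for an absolute constant $c_0$. ■

**Proof of Corollary 1:** Let $B$ be the $kd\times d$ matrix whose rows are the basis vectors, and let $K$ be its range. Since $B^TB=kI$, we have $P=BB^T/k$ and $\eta=1/k$. Apply Theorem 1 with $C=N$ and $m=0$, and divide the result by $2^{c_0k}$. ■

**Proof of Theorem 2:** We first cut the algorithm off after a fixed number of iterations, and write $X$ for the state reached. All variables below are then bounded. Given the past, each $\xi$ has mean zero and variance $4-d^2$, and its two values differ by $4$.

*Second moments.* Let $T_i$ be the number of iterations that pick $i$. Let $A_i$ be the sum of $2-|d|$ over these iterations, and let $\tau_i$ be the expectation of the sum of $\xi^2$ over them. Since $|d|<1$,
$$T_i\le A_i,\qquad \tau_i\le3E[A_i]. \tag{6}$$
Orthogonality of martingale increments gives
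$$E(q^TX)^2=\sum_{i\in C}\tau_i\,(q^Tu_i)^2. \tag{7}$$

An iteration that picks $i$ increases $|x_i-m_i|$ by exactly $2-|d|$. By convexity, an iteration that picks $k\ne i$ changes it by at least $\operatorname{sgn}(x_i-m_i)\,\xi\,u_k(i)$, where the sign is evaluated before the move. Let $-M_i$ be the sum of these last terms. Then $E[M_i]=0$, and summing the changes gives a discrete form of Tanaka's inequality:
$$A_i\le|X_i-m_i|-|m_i|+M_i\le|X_i|+M_i. \tag{8}$$

Put $\sigma^2=\max_jE[X_j^2]$. By (6) and (8), $E[T_i]\le\sigma$ and $\tau_i\le3\sigma$. Taking $q=e_j$ in (7) gives $\sigma^2\le3\kappa\sigma$. Therefore
$$\sigma\le3\kappa,\qquad E[T_i]\le3\kappa,\qquad\tau_i\le9\kappa,$$
and (7) yields the first inequality in (2).

*Exponential moments.* Put $\beta=1/(32\kappa)$ and $Z=\max_iE[e^{\beta T_i}]$, so that $1\le Z<\infty$. Consider any sum $Y=\sum\alpha\,\xi$ over the iterations, where each coefficient $\alpha$ is determined before $\xi$ is drawn. Suppose that $|\alpha|\le g_i$ whenever $i$ is picked, for constants $g_i$ with $\sum_ig_i^2\le\beta/8$. We claim that
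$$E[e^Y]\le\sqrt Z. \tag{9}$$

Let $W=\sum_ig_i^2T_i$. Hoeffding's (1963) lemma states that a mean-zero variable $V$ confined to an interval of length $\ell$ satisfies $E[e^V]\le e^{\ell^2/8}$. Applying it conditionally to each $2\alpha\xi$ gives $E[e^{2Y-8W}]\le1$. The weights $8g_i^2/\beta$ sum to at most one, so Jensen's inequality gives $E[e^{8W}]\le Z$. The Cauchy–Schwarz inequality now proves (9).

For $j\in C$, apply (9) to $Y=\beta(\pm X_j+M_j)$ with $g_i=2\beta|u_i(j)|$. This is allowed because $4\beta^2\kappa=\beta/8$. By (6) and (8),
$$E[e^{\beta T_j}]\le E[e^{\beta(X_j+M_j)}]+E[e^{\beta(-X_j+M_j)}]\le2\sqrt Z.$$
Hence $Z\le4$.

If $b(q)=0$, then $q^TX=0$. Otherwise apply (9) to $Y=\pm q^TX/(16\sqrt\kappa\,b(q))$, for which $\sum_ig_i^2=1/(256\kappa)=\beta/8$. It follows that $E[e^{|Y|}]\le4$.

*Removing the cutoff.* None of these bounds depends on the cutoff. By monotone convergence, the expected number of iterations is at most $3\kappa|C|$, so the algorithm stops almost surely. Its output is protective by the stopping rule. The states form a martingale bounded in $L^2$, so the mean and the second-moment bound pass to the limit. The exponential moment passes by Fatou's lemma, and Markov's inequality completes (2). The last assertions follow from $b(e_j)\le\sqrt\kappa$ and a union bound with $t=\ln(8n)$. ■

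**Proof of Theorem 3:** The first inequality follows from Theorem 2. For the second, fix $\sigma>\sigma^*$. The case $m=0$ shows that $\sigma\ge1$.

*Duality.* For a probability vector $\pi$ on $N$, write $\langle x,y\rangle_\pi=\sum_j\pi_jx_jy_j$. Let $\omega_i$ be the least value of $\|u\|_\pi^2$ over the witnesses for $i$. The minimax theorem applied to CON gives
$$\kappa=\sup_\pi\sum_{i\in C}\omega_i.$$
It suffices to consider strictly positive $\pi$. Indeed, mixing in the uniform vector with weight $\varepsilon$ leaves each $\omega_i$ at least $1-\varepsilon$ times as large.

Fix such a $\pi$, and let $u_i$ now denote the minimizing witness. It is orthogonal to $\{z\in K:z_i=0\}$ in this inner product, so
$$\langle u_i,z\rangle_\pi=\omega_iz_i\qquad(z\in K). \tag{10}$$
Number the elements of $C$ as $1,2,\dots$ so that $\omega_1\ge\omega_2\ge\cdots$.

*A short description.* Put $L=\lceil2\sigma\rceil$, and draw the $m_i$ independently and uniformly from $\{-L,\dots,L\}$. Given $m$, draw a protective $X$ whose coordinates have second moments at most $\sigma^2$.

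Starting from $z^0=0$, let $\ell_i$ be the integer obtained by rounding $2(X_i-z_i^{i-1})$ toward zero, and set $z^i=z^{i-1}+\ell_iu_i/2$. Then $|X_i-z_i^i|<1/2$. By (10),
$$\|X-z^{i-1}\|_\pi^2-\|X-z^i\|_\pi^2=\omega_i\Big(\ell_i(X_i-z_i^{i-1})-\frac{\ell_i^2}4\Big)\ge\frac{\omega_i\ell_i^2}4\ge\frac{\omega_i|\ell_i|}4.$$
Summing and taking expectations gives
$$\sum_{i\in C}\omega_iE|\ell_i|\le4\sigma^2. \tag{11}$$

*The information it must carry.* Let $y_i$ be the integer nearest to $z_i^i$, with ties rounded up. It is a function of $\ell_1,\dots,\ell_i$. Since $|y_i-X_i|<1$ and $X$ is protective, $y_i\ne m_i$.

With probability at least $3/4$ we have $|X_i|\le2\sigma$, and then $|y_i|\le L$. Every such value of $y_i$ excludes one of the $2L+1\le7\sigma$ possible values of $m_i$. Writing $H$ for entropy in natural units,
$$H(m_i)-H(m_i\mid y_i)\ge\frac34\ln\frac{2L+1}{2L}\ge\frac{3}{4(2L+1)}\ge\frac1{10\sigma}.$$
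Because the $m_i$ are independent, for each $t\le|C|$ we obtain
$$H(\ell_1,\dots,\ell_t)\ge\sum_{i\le t}H(m_i)-H(m_1,\dots,m_t\mid\ell_1,\dots,\ell_t)\ge\frac t{10\sigma}.$$

Put $\lambda=\ln(1+40\sigma)$. Gibbs' inequality gives
$$H(\ell_i)\le\lambda E|\ell_i|+\ln\sum_{k\in\mathbb Z}e^{-\lambda|k|}\le\lambda E|\ell_i|+\frac1{20\sigma}.$$
By subadditivity of entropy, $\sum_{i\le t}E|\ell_i|\ge t/(20\sigma\lambda)$ for every $t$. The $\omega_i$ are nonnegative and nonincreasing, so summation by parts gives
$$\sum_{i\in C}\omega_iE|\ell_i|\ge\frac1{20\sigma\lambda}\sum_{i\in C}\omega_i.$$
Together with (11), this shows that $\sum_i\omega_i\le80\sigma^3\lambda$. Take the supremum over $\pi$ and let $\sigma$ decrease to $\sigma^*$. ■

**Proof of Proposition 1:** (a) Put $v_j=(\cos(\pi j/n),\sin(\pi j/n))$, and let
$$K=\{(v_j^Ty)_{j\in N}:y\in\mathbb R^2\}.$$
Since $\sum_jv_jv_j^T=(n/2)I$, the projection has constant diagonal $2/n$. Thus $\kappa=1/\eta=n/2$.

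For any $y\ne0$, some $v_j$ makes an angle of at most $\pi/(2n)$ with the line orthogonal to $y$. A protective vector therefore has $\|y\|_2\ge2n/\pi$, and
$$\frac1n\sum_jx_j^2=\frac{\|y\|_2^2}2\ge\frac{8\kappa^2}{\pi^2}>(0.9\kappa)^2.$$

(b) Take coordinates $z_1,\dots,z_p$, and two coordinates $y_s,y'_s$ for each $s\in\{-1,1\}^p$. Define $K$ by the equations
$$y_s+y'_s=s^Tz/\sqrt p.$$
As witnesses for $y_s$ and $y'_s$, use $(y_s,y'_s)=\pm(1,-1)$. As a witness for $z_i$, use $z_i=1$ and $y_s=s_i/\sqrt p$ for all $s$. All unlisted coordinates are zero. These witnesses have congestion $3$.

In a protective vector every $|z_i|$ is at least one. Taking $s$ to be the sign vector of $z$ gives $y_s+y'_s\ge\sqrt p$. ■

**Proof of Proposition 2:** We reduce from monotone one-in-three satisfiability, which is $\mathcal{NP}$-complete (Schaefer 1978). An instance consists of triples from $p$ Boolean variables, and asks for an assignment that makes exactly one variable true in each triple.

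Put $R=(112p)^{\lceil1/\delta\rceil}$. The coordinates are $z_0,\dots,z_p$, together with
$$4(z_i-\theta z_0)\quad\text{and}\quad4(z_0-\theta z_i)$$
for $1\le i\le p$ and every multiple $\theta$ of $1/(4R)$ in $[-3/4,3/4]$. The queries impose the linear relations defining these coordinates. They also impose $z_0+z_i+z_j+z_k=0$ for each triple $\{i,j,k\}$. We have $n\le16pR$, and so $7n^{1-\delta}\le112pR^{1-\delta}\le R$.

Given a satisfying assignment, take $z_0=1$, with $z_i=1$ for true variables and $z_i=-1$ for false ones. All coordinates then have absolute value in $[1,7]$.

Conversely, suppose that a protective vector has $\|x\|_\infty\le R$. If $|z_i/z_0|\le3/4$, then some $\theta$ is within $1/(8R)$ of $z_i/z_0$. This gives $|4(z_i-\theta z_0)|\le1/2$, a contradiction. The same argument applies to $z_0/z_i$. Hence $3/4<|z_i/z_0|<4/3$ for all $i$.

In each triple the three ratios $z_i/z_0$ sum to $-1$. If none is positive, their sum is below $-9/4$. If at least two are positive, their sum is positive. So exactly one is positive, and the signs of the ratios give a satisfying assignment. ■
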